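# A successive exact algorithm for the multiple knapsack problem with random weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The 0-1 knapsack problem is known to be easy when its weights are randomly perturbed. This paper proves corresponding results for the multiple knapsack problem with $n$ items and $m$ knapsacks. The weights are independent, with densities on $[0,1]$ bounded by $\phi$. Profits and capacities are arbitrary, but are fixed before the weights are drawn. For every fixed $m$, we show that the problem has polynomial smoothed complexity in the sense of Beier and Vöcking. For arbitrary $m$, let $\phi$ and $\alpha>0$ be constants. Suppose that the total capacity is at least $\alpha n$, and that all but a fixed number of the capacities are at least a suitable constant $C$. Then a successive algorithm finds an optimal solution in polynomial time with high probability. If all capacities are at least $C$, the optimal value equals, with high probability, that of one knapsack with the total capacity. For this equality our $C$ is nearly linear in $\phi/\alpha$, and an instance shows that linear growth is necessary.

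**Keywords** Multiple knapsack problem · Exact algorithm · Smoothed analysis · Surrogate relaxation

## 1 Introduction

An instance of the multiple knapsack problem (MKP) has $n$ items, with profits $p_j$ and weights $w_j$, and $m$ knapsacks, with capacities $c_i$. One looks for disjoint sets of items, one for each knapsack, that respect the capacities and have maximum total profit. The case $m=1$ is the 0-1 knapsack problem (KP).

In the worst case MKP is much harder than KP. It is strongly NP-hard, and although it has a PTAS, it has no FPTAS even for two knapsacks unless P = NP (Chekuri and Khanna 2005). Wang and Xing (2009) try to carry the practical efficiency of KP algorithms over to MKP by solving one KP for each knapsack, in nondecreasing order of capacity. They determine what this costs in the worst case. The ratio can be as low as $2/3$ for two knapsacks and $3/5$ for three.

Computational experience suggests that on typical instances nothing needs to be lost. The surrogate relaxation replaces all knapsacks by one with their total capacity (Martello and Toth 1981). Pisinger (1999) solves this KP and tries to split the selected items among the knapsacks by successive subset sum computations. This solves very large random instances when $n/m$ is large, whereas instances with small $n/m$ remain difficult (Fukunaga and Korf 2007). To our knowledge, it has not been proved that the splitting is possible when $n/m$ is a large constant.

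For KP, typical instances are well understood. Beier and Vöcking (2004) solve random KP in expected polynomial time. Beier and Vöcking (2006) show that pseudopolynomially solvable binary problems with a fixed number of perturbed constraints have polynomial smoothed complexity, and Röglin and Vöcking (2007) treat integer programs. These results take the coefficients of different constraints to be independent. In MKP all constraints have the same coefficients, so conditioning on one of them leaves no randomness in the others. Thus even the case of two knapsacks is not covered.

Accurate partitions of random numbers have been studied for two parts (Borgs et al. 2001), for a fixed number of parts (Tsai 1992; Pittel 2022), and for a fixed number of item sizes (Coffman et al. 2000). In these works the whole random sample is partitioned. In MKP the set to be split is selected by an optimization that has seen the weights. Moreover, we want to allow linearly many knapsacks, each holding a bounded number of items on average, with a polynomially small total waste.

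This paper overcomes both difficulties for independent weights of bounded density. We first show that MKP with any fixed number of knapsacks has polynomial smoothed complexity. We then show that, with high probability, *every* set containing a constant fraction of the items can be split almost without waste among knapsacks of sufficiently large constant capacity. Together these results give an exact algorithm for arbitrarily many large knapsacks and a fixed number of small ones, provided that the total capacity is linear in $n$.

Several ideas come from earlier work. The plan of selecting first and splitting afterwards is Pisinger's, although our splitting rule is different. The proof of Theorem 1 builds on the gap argument of Beier and Vöcking (2006). The interchangeable blocks of Sect. 4 are in the spirit of the absorbing method (Rödl et al. 2006). Reserving items of equal weight and computing modulo that weight also appears in worst-case algorithms for small integer weights (Jansen et al. 2026).

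Section 2 gives the model and a summary of the results. Section 3 treats a fixed number of knapsacks. The successive splitting algorithm is analyzed in Sect. 4 and applied to MKP in Sect. 5. Section 6 contains two extensions.

## 2 Preliminaries

### 2.1 Notations

We assume $m\le n$. Profits and capacities are positive rational numbers. The weights are called *$\phi$-perturbed* if they are independent and each $w_j$ has a density on $[0,1]$ bounded by $\phi$. The densities may differ from item to item. Uniform weights have $\phi=1$, and adversarial weights with uniform noise of width $1/\phi$ are also included. Unless stated otherwise, profits and capacities do not depend on the outcome of the weights.

An algorithm reads the binary digits of a random number as it needs them. Running times omit a factor polynomial in the encoding length of the profits and capacities. Following Beier and Vöcking (2006), a problem has *polynomial smoothed complexity* if it has an exact algorithm that, for every $\epsilon\in(0,1)$, stops with probability at least $1-\epsilon$ in time polynomial in the input size, $\phi$ and $1/\epsilon$. This is weaker than expected polynomial time.

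For a set $S$ of items, let $w(S)=\sum_{j\in S}w_j$, and use the same notation for other item data. Let $z^*$ be the optimal value of MKP, and let $z_1(c)$ be the optimal value of KP with the same items and capacity $c$. The *surrogate bound* is

$$z^*\le z_1(c_1+\cdots+c_m). \tag{1}$$

An *assignment* is a vector $x\in\{0,1,\dots,m\}^n$, where $x_j$ is the knapsack of item $j$ and $x_j=0$ means that $j$ is not packed. We rank assignments by profit, break ties lexicographically, and write $x\succ x'$ if $x$ ranks higher. The *winner* is the highest feasible assignment. The *slack* of a knapsack is its capacity minus its load.

### 2.2 Summary of results

The algorithmic results are listed in Table 1. In the last two rows, $\phi$, $\alpha$ and $k$ are fixed, $n$ is large, and $C$ is a constant depending on the fixed parameters.

**Table 1** Exact solution of MKP with $\phi$-perturbed weights

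| Knapsacks | Condition | Time | Probability |
|---|---|---|---|
| $m$ fixed | none | $(n\phi/\epsilon)^{O(m^2)}$ | $1-\epsilon$ |
| $m$ arbitrary | $\sum_i c_i\ge\alpha n$, all $c_i\ge C$ | $n^{O(1)}$ | $1-O(1/n)$ |
| $m$ arbitrary | $\sum_i c_i\ge\alpha n$, at most $k$ capacities below $C$ | $n^{O((k+1)^2)}$ | $1-O(1/n)$ |

In the second row, (1) holds with equality with the stated probability, and $C=O(\psi\log^5(2\psi))$ suffices, where $\psi=\phi/\alpha$. For $\phi\ge2$, $\alpha\le1/3$ and $\psi\ge30$, equality can fail with capacities larger than $\psi/120$. In the first row, the exponent cannot be $o(m)$ under the randomized Exponential Time Hypothesis (ETH).

## 3 Exact algorithm $E^m$

### 3.1 The slacks of the winner

The proof below finds a scale that separates the tight knapsacks of the winner from the others. The others can be checked with rounded weights. This leaves the low-order digits of the weights free for the analysis of the tight ones.

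**Theorem 1** *Let the weights be $\phi$-perturbed and let $0<\theta<1$. The probability that some nonempty knapsack of the winner has slack at most $\theta^m$ is at most $2^{m+1}m^2n^2\phi\theta$.*

*Proof* Let $x^*$ be the winner, and suppose that it has such a knapsack. There are at most $m-1$ other knapsacks. Hence one of the $m$ intervals $(\theta^\ell,\theta^{\ell-1}]$, $1\le\ell\le m$, contains no slack of a nonempty knapsack. So for some $\ell$ and some nonempty set $I$ of knapsacks, the following event occurs.

$\mathcal A(\ell,I)$: In $x^*$, each knapsack of $I$ is nonempty and has slack at most $\theta^\ell$. Each other knapsack is empty or has slack greater than $\theta^{\ell-1}$.

Fix $\ell$ and $I$, and put

$$\tau=\theta^{\ell-1}/n,\qquad \Delta=m\theta^\ell,\qquad \bar w_j=\tau\lceil w_j/\tau\rceil,\qquad c_I=\sum_{i\in I}c_i .$$

Call an assignment *admissible* if it satisfies the constraints in $I$ with the weights $w$ and the other constraints with the weights $\bar w$. Every admissible assignment is feasible. Let $U(x)$ be the set of items that $x$ puts into knapsacks of $I$. Call an admissible assignment *light* if

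$$U(x)=\emptyset\quad\text{or}\quad w(U(x))<c_I-\Delta .$$

The empty assignment is light. For each item $j$, let $x^j$ be the highest light assignment with $j\notin U(x^j)$. Notice that $x^j$ depends on $w_j$ only through $\bar w_j$. Define the following event.

$\mathcal B_j$: Some admissible $x\succ x^j$ has $j\in U(x)$, and no light assignment ranks above $x^j$.

We claim that $\mathcal A(\ell,I)$ implies $\mathcal B_j$ for some $j$. Rounding increases a load by at most $n\tau=\theta^{\ell-1}$, so $x^*$ is admissible. It is not light, as $U(x^*)\ne\emptyset$ and $w(U(x^*))\ge c_I-\Delta$. Let $x'$ be the highest light assignment. Either $U(x')=\emptyset$ or $w(U(x'))<w(U(x^*))$. In both cases there is an item $j\in U(x^*)\setminus U(x')$. Then $x^j=x'$ and $x^*\succ x^j$, which proves the claim.

To bound $\Pr(\mathcal B_j)$, fix the weights of the other items and the value of $\bar w_j$. This fixes $x^j$ and confines $w_j$ to a cell of length $\tau$. Suppose that $\mathcal B_j$ holds at $w_j=v$, with the assignment $x$. At any point $v'<v-\Delta$ of the same cell, $x$ is still admissible, and

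$$w(U(x))\le c_I-(v-v')<c_I-\Delta .$$

So $x$ is light there, and $\mathcal B_j$ fails. The points of a cell at which $\mathcal B_j$ holds therefore form a set of diameter at most $\Delta$. At most $2/\tau$ cells cover $(0,1]$, and we obtain

$$\Pr(\mathcal B_j)\le 2\phi\Delta/\tau=2mn\phi\theta .$$

The theorem follows by summing over $j$, $\ell$ and $I$. □

### 3.2 The running time of $E^m$

**Exact algorithm $E^m$:**

Step 1. Set $\ell=1$.

Step 2. Put $w_j^-=2^{-\ell}\lfloor2^\ell w_j\rfloor$ and $w_j^+=w_j^-+2^{-\ell}$. Compute the winner $x$ for the weights $w^-$.

Step 3. If $x$ is feasible for the weights $w^+$, output $x$. Otherwise increase $\ell$ by one and go to Step 2.

Step 2 uses the usual dynamic program. For each $j$ and each of at most $(n2^\ell+1)^m$ load vectors, it keeps the highest assignment of the first $j$ items.

**Theorem 2** *Any output of $E^m$ is optimal. Let the weights be $\phi$-perturbed, let $0<\epsilon<1$, and put*

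$$\delta=\frac12\left(\frac{\epsilon}{2^{m+1}m^2n^2\phi}\right)^m. \tag{2}$$

*With probability at least $1-\epsilon$, the algorithm stops in time $(n/\delta)^{O(m)}$, and every nonempty knapsack of its output has slack greater than $\delta$. In particular, MKP has polynomial smoothed complexity for every fixed $m$.*

*Proof* The output is feasible for $w$, and it is the highest member of a family containing all assignments feasible for $w$. Hence it is optimal.

Let $y$ be the winner for the weights $w$ and the capacities $c_i+\delta$. Apply Theorem 1 to these capacities, with $\theta^m=2\delta$. With probability at least $1-\epsilon$, every nonempty knapsack $i$ of $y$ has load less than $c_i-\delta$.

Assume this, and consider the first $\ell$ with $n2^{-\ell}\le\delta$. Then $y$ is feasible for $w^+$ and the capacities $c_i$, and hence also for $w^-$. Every assignment feasible for $w^-$ and the capacities $c_i$ is feasible for $w$ and the capacities $c_i+\delta$. So Step 2 would compute $y$ in this round, and the algorithm stops no later than that. Its output is the winner of the given instance, which is $y$. As $2^\ell\le2n/\delta$, the time bound follows. □

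For KP it is enough to perturb the profits (Beier and Vöcking 2004). The next theorem shows that this fails for two knapsacks, and that the exponent in Theorem 2 must grow with $m$.

**Theorem 3**

*(a) Let $m=2$, let the weights and capacities be arbitrary rationals, and let the profits be independent and uniform on $[0,1]$. Unless NP = RP, no exact algorithm stops in polynomial time with probability at least $1/2$ on all such instances.*

*(b) Under the randomized ETH, no exact algorithm stops in time $f(m)(n\phi)^{o(m)}$ with probability at least $1/2$ on all instances with $\phi$-perturbed weights, for any function $f$.*

*Proof* (a) Given an instance of Partition, let both capacities be half of the total weight. The profits are positive almost surely. So an optimal solution packs all items if and only if the partition exists.

(b) Bringmann et al. (2026, Theorem 1.1) prove under ETH that one cannot decide in time $2^{o(n)}B^{o(m)}$ whether $n$ integers $a_j\le B$ fit into $m$ bins of integer capacity $B$. Their proof is a reduction from 3-SAT, so it applies to randomized algorithms under the randomized ETH.

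Take powers of two $D\in(B,2B]$ and $D'\in[2n,4n)$. Let $w_j=(a_j+\xi_j)/D$, where the $\xi_j$ are independent and uniform on $[0,1/D']$. Use unit profits and capacities $(B+1/2)/D$. Then $\phi=DD'\le8nB$, and a set fits into a knapsack exactly when it fits into a bin. The assumed algorithm would thus give a randomized algorithm for the bin problem with running time $f(m)(nB)^{o(m)}$. □

## 4 Successive splitting algorithm $G$

In this section we fix $\phi\ge1$, $\alpha\in(0,1]$ and an integer $K\ge1$, and we assume that $n$ is sufficiently large in terms of them. Put $\psi=\phi/\alpha$ and define the constants

$$d=2K+8,\qquad r=2d\lceil\log_2(d\psi)\rceil,\qquad \gamma=\frac{\alpha}{8r^2},\qquad \mu=\frac{\gamma}{64\phi r},\qquad t=d\lceil2/\mu\rceil,$$

$$C(K,\phi,\alpha)=25tr^2=O\big(K^6\psi\log^5(2K\psi)\big). \tag{3}$$

The constant hidden in (3) is absolute, as are those hidden in exponents of running times. Other hidden constants may depend on the fixed parameters.

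**Theorem 4** *With probability $1-e^{-\Omega(\sqrt n)}$, $\phi$-perturbed weights have the following property. For every set $S$ of at least $\alpha n$ items, every $m\le n$, and all capacities with*

$$c_i\ge C(K,\phi,\alpha)\quad(1\le i\le m),\qquad \sum_{i=1}^m c_i\ge w(S)+n^{-K},$$

*algorithm $G$ of Sect. 4.2 packs $S$ into the $m$ knapsacks in time $n^{O(K)}$.*

Here $S$ and the capacities may depend on the weights. The difficulty for a successive algorithm lies in the last knapsacks, where few items remain to choose from. We avoid it by forming many blocks of items with the same rounded weight. A knapsack can reserve room for a block without deciding which block it will receive. Thus a linear number of items stays available until the end.

### 4.1 Three properties of the weights

Let $R$ be the power of two with $n^{K+3}\le R<2n^{K+3}$, and let $P$ be a prime with $n^{K+2}\le P\le2n^{K+2}$. Then $P<R\le n^{d/2}$. The *size* of item $j$ is $a_j=\lceil Rw_j\rceil$. Almost surely $a_j\in\{1,\dots,R\}$, and each value has probability at most $\phi/R$.

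We use the Chernoff bound in the following form. If at most $n$ independent events each have probability at most $\gamma/8$, then

$$\Pr(\text{at least }\gamma n/4\text{ of them occur})\le e^{-\gamma n/24}. \tag{4}$$

**Lemma 1** *With probability $1-e^{-\Omega(n)}$, fewer than $\gamma n$ items have weight less than $1/t$.*

*Proof* This follows from (4), as $\phi/t\le\gamma/8$. □

A *$\sigma$-block* is a set of at most $r$ items with total size exactly $\sigma$.

**Lemma 2** *With probability $1-e^{-\Omega(\sqrt n)}$, every set $S$ of at least $\alpha n$ items has an integer $\sigma\in[1,rR]$ such that every maximal family of disjoint $\sigma$-blocks in $S$ has at least $|S|/(4r^2)$ members.*

*Proof* We first bound the number of sets of a given total size among all $n$ items. Put

$$M_0=1,\qquad M_{\ell+1}=2\phi n^{\ell+1}/R+\sqrt n\,M_\ell .$$

By induction, $M_\ell\le4\phi n^\ell/R+n^{\ell/2}$. As $R\le n^{d/2}$, we have $M_d\le5\phi n^d/R$.

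Fix $0\le\ell<d$ and an integer $y\in[1,dR]$. Let $Z_j$ be the minimum of $M_\ell$ and the number of $\ell$-subsets of $\{1,\dots,j-1\}$ with total size $y-a_j$. Given $a_1,\dots,a_{j-1}$, the expectation of $Z_j$ is at most $\phi n^\ell/R$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives

$$\mathrm E\exp\Big(\sum_j Z_j/M_\ell\Big)\le\exp\big(2\phi n^{\ell+1}/(RM_\ell)\big).$$

By Markov's inequality, $\sum_jZ_j>M_{\ell+1}$ has probability at most $e^{-\sqrt n}$. With probability at least $1-d^2Re^{-\sqrt n}$, this happens for no pair $(\ell,y)$. Assume so.

Then, for each $\ell\le d$, at most $M_\ell$ sets of $\ell$ items have any given total size. Indeed, if this holds for $\ell$, the minimum in the definition of $Z_j$ has no effect, and $\sum_jZ_j$ counts the $(\ell+1)$-sets of total size $y$.

Now take any $S$ with $s=|S|\ge\alpha n$. Let $D_\ell$ be the largest number of $\ell$-subsets of $S$ with a common total size, and let $\pi_\ell=D_\ell/\binom s\ell$. As $\binom sd\ge(\alpha n/d)^d$, we have

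$$\pi_d\le5\phi(d/\alpha)^d/R\le5\cdot2^{r/2}/R .$$

The $r$-subsets have at most $rR$ different total sizes, so $\pi_r\ge1/(rR)$.

Suppose that $\pi_\ell<\pi_{\ell-1}/2$ for all $d<\ell\le r$. Since $d\le r/8$ and $r\ge80$, we would get

$$\pi_r<5\cdot2^{-3r/8}/R<1/(rR),$$

a contradiction. Hence some $\ell\in(d,r]$ has $\pi_\ell\ge\pi_{\ell-1}/2$, and for this $\ell$,

$$\frac{D_\ell}{D_{\ell-1}}\ge\frac{s-\ell+1}{2\ell}\ge\frac s{4r}. \tag{5}$$

Let $\sigma$ be a total size shared by $D_\ell$ of the $\ell$-subsets of $S$. Each item lies in at most $D_{\ell-1}$ of these subsets. A maximal family of $N$ disjoint $\sigma$-blocks covers at most $rN$ items, and its union meets each of these subsets. Thus $rND_{\ell-1}\ge D_\ell$, and (5) gives $N\ge s/(4r^2)$. □

For a given $\sigma$, put $b_j=\lceil a_jP/\sigma\rceil$. This is the size of item $j$ in units of $\sigma/P$, rounded up.

**Lemma 3** *With probability $1-e^{-\Omega(n)}$, the following holds. For every integer $\sigma\in[R/t,rR]$, every set $Q$ of at least $\gamma n$ items and every integer $F$, there is $T\subseteq Q$ with $|T|\le t$ and $b(T)\equiv F\pmod P$.*

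*Proof* Fix $\sigma$. Since $\sigma\ge P$ for large $n$, each value of $b_j$ arises from at most $2\sigma/P$ values of $a_j$. Each residue class modulo $P$ contains at most $R/\sigma+1$ possible values of $b_j$. So for every residue $v$,

$$\Pr(b_j\equiv v)\le\frac{2\phi\sigma}{PR}\Big(\frac R\sigma+1\Big)\le\frac{4\phi r}P. \tag{6}$$

Let $q=\lceil2\sqrt n\rceil$. For a set $J$ of items, let $B(J)=\{b_j\bmod P:j\in J\}$. A *list* is a sequence $(J_1,\dots,J_\ell)$, $1\le\ell\le d$, of disjoint sets of at most $q$ items each, where only $J_\ell$ may be empty. It determines the following subsets of $\mathbb Z_P$:

$$A=\{0\}+B(J_1)+\cdots+B(J_{\ell-1}),\qquad V=A+B(J_\ell).$$

Call an item $j$ outside the list *bad* for it if more than half of $A+b_j$ lies in $V$.

Fix a list and condition on the weights of its items. As

$$\sum_{v\in\mathbb Z_P}|(A+v)\cap V|=|A||V|,$$

at most $2|V|$ residues make an item bad. If $|V|<\mu P$, then by (6) the items outside the list are bad independently, each with probability at most $8\mu\phi r=\gamma/8$. There are at most $d(n+1)^{dq}=e^{O(\sqrt n\log n)}$ lists and at most $rR$ values of $\sigma$. By (4), with probability $1-e^{-\Omega(n)}$, every list with $|V|<\mu P$ has fewer than $\gamma n/4$ bad items, for every $\sigma$. Assume so.

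Given $\sigma$ and $Q$, build a list inside $Q$, starting from $J_1=\emptyset$. As long as $|V|<\mu P$, proceed as follows. If $|J_\ell|<q$, add to $J_\ell$ an unused item of $Q$ that is not bad. Otherwise start a new set $J_{\ell+1}=\emptyset$.

Each added item increases $|V|$ by at least $|A|/2$. Hence $|V|\ge\sqrt n\,|A|$ when $J_\ell$ is full, and by induction $|V|\ge n^{\ell/2}$ at that moment. Since $n^{d/2}>P$, the construction stops with $\ell\le d$ and $|V|\ge\mu P$. Every element of $V$ is the residue of $b(T)$ for a set $T$ of at most $d$ items of the list.

Repeat this construction $g=\lceil2/\mu\rceil$ times with disjoint lists. Only $gdq=O(\sqrt n)$ items are used in all, so an unused item of $Q$ that is not bad always exists. We obtain sets $V_1,\dots,V_g$.

The Cauchy–Davenport theorem states that $|X+Y|\ge\min\{P,|X|+|Y|-1\}$ for nonempty $X,Y\subseteq\mathbb Z_P$ (Davenport 1935). Therefore

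$$|V_1+\cdots+V_g|\ge\min\{P,\ 2P-g+1\}=P .$$

So every residue is attained by a set of at most $dg=t$ items of $Q$. □

### 4.2 The algorithm and its analysis

The algorithm works with the sizes $a_j$ and the capacities $\bar c_i=\lfloor Rc_i\rfloor$. A packing for these data is feasible for the original data. A *slot* is reserved space of size $\sigma$, and it counts toward the load of its knapsack. The free space of the current knapsack is denoted by $f$.

**Successive splitting algorithm $G$:**

Step 1. For each integer $\sigma\in[1,rR]$, compute a maximal family of disjoint $\sigma$-blocks in $S$. Keep a value $\sigma$ with the largest family, and let $N$ be its number of blocks. Mark one item in each block. Call the items of $S$ outside the blocks *loose*. Set $h=N$, $X=\emptyset$ and $i=1$.

Step 2. Put the items of $X$ into knapsack $i$. While $f\ge2t\sigma$ and a loose item is unpacked, add such an item. Then, while $f\ge2t\sigma$ and $h>0$, reserve a slot and decrease $h$ by one.

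Step 3. If $h<3t$, reserve $h$ further slots, in knapsack $i$ as long as they fit and then in knapsack $i+1$. Put one unbroken block into each slot of each knapsack, and stop.

Step 4. Let $F=\lfloor fP/\sigma\rfloor$. Find a set $T$ of at most $t$ marked items of unbroken blocks with $b(T)\equiv F\pmod P$. Put $T$ into knapsack $i$ and reserve $u=(F-b(T))/P$ slots there. The blocks meeting $T$ are now *broken*. Let $X$ be the set of their unmarked items. Decrease $h$ by $u+|T|$, increase $i$ by one, and go to Step 2.

If a step cannot be carried out, $G$ reports failure. Before the final step, $h$ is the number of unbroken blocks minus the number of reserved slots.

*Proof of Theorem 4* Assume the properties in Lemmas 1–3, and write $C=C(K,\phi,\alpha)$. By Lemma 2,

$$N\ge|S|/(4r^2)\ge2\gamma n. \tag{7}$$

Every item in a block has weight at most $\sigma/R$. So Lemma 1 gives $\sigma\ge R/t$, and Lemma 3 applies to $\sigma$. Notice also that $\bar c_i\ge RC\ge3t\sigma$.

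We show by induction on $i$ that all steps can be carried out, and that each execution of Step 4 leaves free space between $0$ and $2(t+1)rn$. Suppose that knapsacks $1,\dots,i-1$ have been completed in this way.

Each of them has load at least $R(C-1)\ge24tr^2R$, and their total load is at most $a(S)\le R|S|$. Together with (7), this gives

$$3t(i-1)\le\frac{|S|}{8r^2}\le\frac N2. \tag{8}$$

Let $W_i$ be $a(S)$ minus their total load. Thus $W_i$ is the total size of $X$ and the unpacked loose items, plus $h\sigma$. The condition on the capacities gives $\sum_l\bar c_l\ge a(S)+n^3-2n$, while the space wasted so far is $O(n^2)$. Therefore

$$W_i\le\bar c_i+\cdots+\bar c_m. \tag{9}$$

Consider Step 2. As $a(X)\le t\sigma$, the set $X$ fits and leaves $f\ge2t\sigma$. A loose item or a slot has size at most $\max\{R,\sigma\}\le t\sigma$. So $f\ge t\sigma$ at the end of the step. There are now two cases.

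First, suppose that $h<3t$. Then no loose item is unpacked. Otherwise Step 2 would never have reserved a slot. Each execution of Step 4 decreases $h$ by at most $3t$, as shown below, so (8) would give $h\ge N/2\ge3t$. If the remaining $h$ slots do not all fit into knapsack $i$, then $W_i>\bar c_i$. By (9), knapsack $i+1$ exists, and it has room for $3t$ slots. After Step 3 has reserved them, there are exactly as many slots as unbroken blocks. Hence all of $S$ is packed.

Next, suppose that $h\ge3t$. Then Step 2 ended with $t\sigma\le f<2t\sigma$. As $h\sigma>f$, we have $W_i>\bar c_i$, and knapsack $i+1$ exists by (9). By (7) and (8), at least $N-t(i-1)\ge\gamma n$ blocks are unbroken. Lemma 3, applied to their marked items, provides $T$.

A marked item has $a_j\le\sigma$, and hence $b_j\le P$. Thus

$$b(T)\le tP\le F<2tP .$$

So $u$ is an integer with $0\le u<2t$, and $h$ decreases by at most $3t$. By the definitions of $b_j$ and $F$,

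$$f-\frac{(t+1)\sigma}P\le\frac{(F-t)\sigma}P\le a(T)+u\sigma\le\frac{F\sigma}P\le f .$$

Hence $T$ and the $u$ slots fit. They leave free space at most $(t+1)\sigma/P\le2(t+1)rn$. This completes the induction. Since Step 4 is executed only when $i<m$, the algorithm stops in Step 3.

Finally, a set of minimum cardinality with a given total size, or with a given residue modulo $P$, is found by dynamic programming in time polynomial in $n$ and $R$. So $G$ runs in time $n^{O(K)}$. □

## 5 An arbitrary number of knapsacks

Fix $\phi\ge1$, $\alpha\in(0,1]$ and integers $k\ge0$ and $\lambda\ge1$. Put

$$K=(\lambda+3)(k+1),\qquad C=C(K,\phi,\alpha/2).$$

A knapsack is *large* if its capacity is at least $C$, and *small* otherwise.

**Successive exact algorithm $EG$:**

Step 1. Replace the large knapsacks by one knapsack with their total capacity $c_0$. Solve the resulting instance, which has $m'$ knapsacks, by $E^{m'}$.

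Step 2. Keep the contents of the small knapsacks. Split the content $S$ of the merged knapsack among the large knapsacks by $G$, with the parameters $K$, $\phi$ and $\alpha/2$.

**Theorem 5** *Any packing returned by $EG$ is optimal. Suppose that the weights are $\phi$-perturbed, that $\sum_ic_i\ge\alpha n$, and that at most $k$ knapsacks are small. If $n$ is sufficiently large in terms of the fixed parameters, then with probability at least $1-2n^{-\lambda}$, algorithm $EG$ returns a packing in time $n^{O(\lambda(k+1)^2)}$. For $k=0$, with the same probability,*

$$z^*=z_1(c_1+\cdots+c_m).$$

*Proof* The instance of Step 1 is a relaxation of the given one, and Step 2 preserves the profit. So any packing returned is optimal, and its value is that of the relaxation.

Apply Theorem 2 with $m'\le k+1$ knapsacks and $\epsilon=n^{-\lambda}$. For large $n$, (2) gives $\delta\ge n^{-K}$. With probability at least $1-2n^{-\lambda}$, the conclusions of Theorem 2, Lemma 1 and Theorem 4 all hold. Assume so.

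We check that $|S|\ge\alpha n/2$. If Step 1 leaves an item unpacked, that item does not fit into the free space of the merged knapsack, since its profit is positive. Then

$$|S|\ge w(S)>c_0-1\ge\alpha n-kC-1\ge\alpha n/2 .$$

If all items are packed, the small knapsacks contain fewer than $\gamma n+kCt$ of them by Lemma 1. Then $|S|\ge n/2$.

In particular, $S$ is nonempty, and Theorem 2 gives $c_0\ge w(S)+n^{-K}$. So Step 2 succeeds by Theorem 4. The time bound follows from the same two theorems. □

For example, let the weights be uniform on $[0,1]$, and let every capacity be $n/(4m)$, so that the knapsacks hold about half of the total weight. Theorem 5 then applies to all profits and all $m$ for which $n/m$ exceeds an absolute constant.

If the profits or capacities depend on the weights, Theorem 1 is not available. Theorem 4 still shows that the surrogate bound is exact up to a very small change of capacity.

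**Corollary 1** *Fix $\phi$, $\alpha$ and any integer $K\ge1$. With probability $1-e^{-\Omega(\sqrt n)}$, $\phi$-perturbed weights satisfy*

$$z_1(c-n^{-K})\le z^*\le z_1(c),\qquad c=c_1+\cdots+c_m,$$

*simultaneously for all positive profits and all capacities with $c_i\ge C(K,\phi,\alpha/2)$ and $c\ge\alpha n$.*

*Proof* An optimal set for KP with capacity $c-n^{-K}$ either contains all items or has weight greater than $c-2$. So it has at least $\alpha n/2$ items, and Theorem 4 packs it. □

For $k=0$ and $\lambda=1$, Theorem 5 requires capacities of order $\psi\log^5(2\psi)$, where $\psi=\phi/\alpha$. The following instance shows that, for equality in (1), this is best possible up to the logarithmic factor.

**Instance 1** Let $\phi\ge2$, $\alpha\le1/3$ and $\psi\ge30$. All profits are 1, and the weights are uniform on $[1/2,\,1/2+1/\phi]$. Put $v=\lfloor\psi/30\rfloor$ and $c'=v/2+1/4$, so that $c'>\psi/120$. There are $m=\lceil\alpha n/c'\rceil$ knapsacks of capacity $c'$.

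No knapsack holds more than $v$ items, so $z^*\le mv$. Each item has weight at most $1/2+3/\psi$ with probability $3\alpha$. With probability tending to 1, there are at least $2\alpha n$ such items, and $2\alpha n\ge m(v+1/4)$ for large $n$. Since $v+1/4\le\psi/24$,

$$m\Big(v+\frac14\Big)\Big(\frac12+\frac3\psi\Big)\le m\Big(\frac v2+\frac14\Big)=mc' .$$

Therefore $z_1(mc')\ge z^*+\lfloor m/4\rfloor$ with probability tending to 1.

## 6 Conclusion and extension

For weights of bounded density, this paper shows that MKP shares the typical tractability of KP in two situations. One is a fixed number of knapsacks. The other is a total capacity linear in $n$, with all but a fixed number of the capacities above a constant. The proofs have two immediate extensions.

First, Theorem 1 uses only that the ranking of assignments does not depend on the weights. So Theorem 2 remains true if the profit of an item depends on its knapsack, or if some pairs of an item and a knapsack are forbidden. In the latter case, rank the forbidden assignments below the empty one and omit them from the dynamic program.

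Second, Theorem 4 applies to bin packing. For fixed $\phi$, take $\phi$-perturbed weights and bins of capacity $c\ge C(1,\phi,1)$, and let $W$ be the total weight. Conditioning on all weights but one shows that $W$ lies within $1/n$ below a multiple of $c$ with probability at most $\phi/n$. Hence, with probability $1-O(1/n)$, algorithm $G$ packs all items into $\lceil W/c\rceil$ bins, which is optimal.

Some questions remain. The constant in (3) is far larger than the values of $n/m$ at which splitting succeeds in experiments, and we do not know the true threshold for uniform weights. Our model does not include integer weights from a small range. For fixed $m$, there is also a gap between the exponent $O(m^2)$ of Theorem 2 and the lower bound of Theorem 3.
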